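# A Four-Point Proof of the Klawonn–Klement Theorem on Fuzzy Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Klawonn and Klement proved that finitely many max–min rules with continuous, piecewise monotone fuzzy sets cannot classify the points of a box by the sign of $x_1+x_2+x_3$, provided both signs occur in the box. We give a short, self-contained proof that inspects the classifier at four points and makes no use of monotonicity. A separate counting argument shows that continuity can be dropped as well.

## 1 Introduction

Fuzzy classifiers with max–min rules behave very differently in two and in three dimensions. Klawonn and Klement [2] showed that in a rectangle they can reproduce any class boundary that is the graph of a piecewise monotone function, and Kuncheva [3] removed the monotonicity requirement. The main theorem of [2] (Theorem 3 there) says that in three dimensions, with continuous and piecewise monotone fuzzy sets, even the plane $x_1+x_2+x_3=0$ is out of reach. The original proof minimizes the number of rules over all boxes and deduces that all rules fire to the same degree on the plane. It then passes to a box where the fuzzy sets are monotone, shows that the common degree is constant there, bounds all fuzzy sets from below by this constant, and obtains a contradiction by a perturbation.

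Our purpose is to prove the theorem without these intermediate results. We never determine a firing degree, and only record which membership degrees are smaller than which others. Each such comparison involves at most two variables. We find three points of the plane that satisfy the same comparisons, and a fourth point off the plane that shares each pair of its coordinates with one of the three. The classifier cannot distinguish the fourth point from the others.

The closest later work known to us is that of von Schmidt and Klawonn [6], whose result is that max–min classifiers decide locally on the basis of two attributes. The insight that pairs of variables are the obstruction should be credited to them. We have not been able to consult their proof, but our argument requires no local structure theorem of this kind. The four-point configuration is familiar from multiparty communication complexity, where Chandra, Furst and Lipton [1] obtain it from Ramsey theory. Here it comes directly from continuity. Shifts within the plane such as $(\varepsilon,-\varepsilon,0)$ already occur in [2]. The general strategy of refuting a max–min representation by two points that satisfy the same finitely many sign conditions is also used, for polynomials, in [5].

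After fixing the notation in Section 2, we give the complete proof in Section 3. Section 4 is a supplement that treats arbitrary fuzzy sets and other hyperplanes.

## 2 Formal Framework

We use the model of [2]. The inputs are the points $x=(x_1,\ldots,x_p)$ of a box $X=X_1\times\cdots\times X_p$, where $X_i=[a_i,b_i]$ and $a_i<b_i$. There are two classes, $CP$ and $CN$. A *rule base* is a finite set $\mathcal R$ of rules. Each rule $R$ consists of fuzzy sets $\mu_R^{(i)}:X_i\to[0,1]$, $i=1,\ldots,p$, and a conclusion $C_R\in\{CP,CN\}$. The degrees of a rule $R$ and of a class $C$ at $x$ are

$$\mu_R(x)=\min_{1\le i\le p}\mu_R^{(i)}(x_i),\qquad \mu_C^{(\mathcal R)}(x)=\max\{\mu_R(x)\mid R\in\mathcal R,\ C_R=C\}. \tag{1}$$

The output $\mathcal R(x)$ is the class with the strictly larger degree, or *unknown* in case of a tie. We assume that each class has a rule, so that the maxima are defined. (The convention $\max\emptyset=0$ amounts to adding a rule whose fuzzy sets are all zero.)

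For a given function $f:X\to\mathbb R$, the two sets to be separated are

$$P=\{x\in X\mid f(x)>0\},\qquad N=\{x\in X\mid f(x)<0\}.$$

## 3 Max–Min Rules

The following statement contains Theorem 3 of [2], whose condition (ii) demands piecewise monotonicity in addition to continuity.

**Theorem 1.** *Let $p=3$ and $f(x)=x_1+x_2+x_3$. No box $X$ and rule base $\mathcal R$ satisfy all three of the following conditions:*

*(i) $P\ne\emptyset$ and $N\neq\emptyset$.*

*(ii) All fuzzy sets $\mu_R^{(i)}$ are continuous.*

*(iii) $\mathcal R^{-1}(CP)=P$ and $\mathcal R^{-1}(CN)=N$.*

*Proof.* Assume (i) and (ii). Call each of the finitely many inequalities

$$\mu_R^{(i)}(x_i)<\mu_S^{(j)}(x_j)\qquad(R,S\in\mathcal R,\ \ i,j\in\{1,2,3\})$$

a *comparison*. The comparisons satisfied by $x$ determine the order of the numbers $\mu_R^{(i)}(x_i)$, including ties. Since (1) only takes minima and maxima of these numbers, they also determine $\mathcal R(x)$.

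Let $Z$ be the set of interior points of $X$ at which $f=0$. By (i) we have $f(a_1,a_2,a_3)<0<f(b_1,b_2,b_3)$, so the diagonal of $X$ meets $Z$. Choose $z\in Z$ satisfying *as many comparisons as possible*. For small $\varepsilon>0$, consider the four points

$$\begin{aligned}
z&=(z_1,\ z_2,\ z_3), & u&=(z_1+\varepsilon,\ z_2-\varepsilon,\ z_3),\\
w&=(z_1+\varepsilon,\ z_2,\ z_3),\qquad & v&=(z_1+\varepsilon,\ z_2,\ z_3-\varepsilon)
\end{aligned}$$

of $X$. If $\varepsilon$ is small enough, then $u$ and $v$ lie in $Z$ and, by continuity, satisfy every comparison that $z$ satisfies. By the choice of $z$ they satisfy no others. So each comparison has the same truth value at $z$, $u$ and $v$.

The point $w$ agrees with $z$ in coordinates $2,3$, with $u$ in coordinates $1,3$, and with $v$ in coordinates $1,2$. A comparison involves at most two coordinates, so it has that same truth value at $w$. Hence $\mathcal R(w)=\mathcal R(z)$. But $w\in P$ and $z\notin P$, so (iii) fails. □

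## 4 Other Fuzzy Sets and Hyperplanes

One might hope to escape Theorem 1 by using discontinuous fuzzy sets, or by allowing arbitrary outputs on the plane itself. The next theorem excludes both. Its proof is a form of the fooling set method of communication complexity (see for instance [4]).

**Theorem 2.** *Let $p=3$ and $f(x)=x_1+x_2+x_3$, and suppose that $P$ and $N$ are non-empty. If a rule base $\mathcal R$ with arbitrary fuzzy sets assigns $CP$ to every point of $P$, then it also assigns $CP$ to some point of $N$.*

*Proof.* Put $n=|\mathcal R|$ and fix an integer $m>2n3^n$. As before, there is an interior point $z$ of $X$ with $f(z)=0$. For small $\delta>0$ the set

$$L=\left\{z+\delta\left(k,\ l,\ \tfrac12-k-l\right)\ \middle|\ k,l\in\{1,\ldots,m\}\right\}$$

lies in $X$. It has $m^2$ points, and each coordinate takes at most $2m$ values on it. Since $f=\delta/2$ on $L$, all its points are assigned $CP$.

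Label each $x\in L$ with the following data:

- for every rule $S$, an index $i_S$ such that $\mu_S(x)=\mu_S^{(i_S)}(x_{i_S})$;
- a rule $R$ of largest degree at $x$, which necessarily has $C_R=CP$;
- the number $x_{i_R}$.

There are at most $3^n\cdot n\cdot 2m<m^2$ labels, so two distinct points $x,y\in L$ have the same label. In particular, $\mu_R(x)$ and $\mu_R(y)$ have a common value $t$, and every rule with conclusion $CN$ has degree less than $t$ at both points.

Define $w\in X$ by $w_i=\min\{x_i,y_i\}$. Each $w_i$ equals $x_i$ or $y_i$. Therefore $\mu_R(w)\ge t$, whereas every rule $S$ with $C_S=CN$ satisfies

$$\mu_S(w)\le\mu_S^{(i_S)}(w_{i_S})\le\max\{\mu_S(x),\mu_S(y)\}<t.$$

Thus $\mathcal R(w)=CP$. On the other hand, $x$ and $y$ are distinct points of $L$ with equal coordinate sums, so $y_i\le x_i-\delta$ for some $i$. This gives $f(w)\le f(x)-\delta<0$, that is, $w\in N$. □

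Combined with the two-rule construction of [2, Lemma 1], which we repeat below, this determines the hyperplanes that max–min rules can reproduce.

**Corollary 3.** *Let $p\geq 2$, and let $f(x)=c+\sum_{i=1}^p c_ix_i$ take both signs on $X$. A rule base with $\mathcal R^{-1}(CP)=P$ and $\mathcal R^{-1}(CN)=N$ exists if and only if at most two of $c_1,\ldots,c_p$ are non-zero.*

*Proof.* Suppose that such a rule base exists and that, after renumbering, $c_1c_2c_3\ne0$. The function $f$ takes both signs on the convex interior of $X$, so it has a zero $z$ there. Fix $x_i=z_i$ for $i>3$, and absorb the constants $\mu_R^{(i)}(z_i)$, $i>3$, into the first fuzzy set of each rule $R$ by taking the minimum. In the variables $y_i=c_i(x_i-z_i)$, $i=1,2,3$, we obtain a rule base that classifies by the sign of $y_1+y_2+y_3$ on a box with the origin in its interior. This contradicts Theorem 2.

Conversely, let $f(x)=c+c_1x_1+c_2x_2$. Choose a strictly increasing function $\varphi:\mathbb R\to[0,1]$ and put $s=\varphi(c+c_1x_1)$ and $t=\varphi(-c_2x_2)$. Take one rule for $CP$ with degree $\min\{s,1-t\}$ and one rule for $CN$ with degree $\min\{1-s,t\}$, using the constant fuzzy set $1$ for all other variables. Then

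$$\min\{s,1-t\}-\min\{t,1-s\}=s-t,$$

and $s-t$ has the same sign as $f(x)$. □

## 5 Conclusions

The theorem of Klawonn and Klement follows from two elementary facts: a max–min classifier is governed by finitely many strict inequalities in at most two variables each, and strict inequalities between continuous functions survive small shifts. The proof in Section 3 uses nothing else about (1). It therefore also applies when the class degrees are arbitrary finite nestings of minima and maxima of continuous functions of single input variables. For rules of the form (1), Theorem 2 shows that no choice of fuzzy sets removes the limitation, in contrast to the changes of t-norm or t-conorm described in [2, Section 4].
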